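\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vrad}{vrad}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\ct}{ct}

\title{Worst-Case Capacity of an Attention Head:\\ from One Permutation to Every Permutation via a Tensor Trick}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
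Attention heads in large language models can act as associative memories. The embeddings stay fixed, and one weight matrix decides which token attends to which. Given independent Gaussian embeddings $A,B\in\R^{n\times d}$, we ask which matrices the row-wise softmax of $AXB^\top$ can approach as $X\in\R^{d\times d}$ varies. The question has two versions.
\begin{itemize}
\item One permutation, chosen before the embeddings. The threshold is known to be $d^2=2n\log n$.
\item Every permutation, with the same embeddings. We prove that the threshold is $d^2=2e\,n\log n$.
\end{itemize}
Between the two thresholds, the number of permutations that cannot be stored is $(2e\,n\log n/d^2+o(1))^{d^2/2}$. For stochastic matrices with at most $k=n^{o(1)}$ nonzero entries per row and column, the worst-case threshold is $d^2=2e\,kn\log n$, and we find the exact limit of the worst-case cross-talk. The same threshold governs uniform $\ell_1$ recovery of such sparse matrices from a Gaussian tensor product sketch.

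The starting point is the vectorization of attention regression, which turns all these questions into one question about the kernel of $(A\otimes B)^\top$.
\end{abstract}

{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

Large language models are built on attention \cite{vsp17}, and their weight matrices often behave like associative memories over nearly random embeddings \cite{bcb23,nlb25}. In model editing, one changes such a matrix and leaves the embeddings alone \cite{mbab22}. The new associations are then chosen after the embeddings and may depend on them. We ask how large the embedding dimension must be so that \emph{every} set of associations can be written into the matrix.

\paragraph{Attention regression and storage}
We use the formulation of Gao, Song and Xie \cite{gsx23}, writing $A,B,P$ for their $A_1,A_2,B$.

\begin{definition}[Attainable target]\label{def:attainable}
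Let $A,B\in\R^{n\times d}$ have rows $a_i^\top$ and $b_j^\top$. A \emph{target} is a row-stochastic matrix $P\in\R^{n\times n}$. It is \emph{attainable} if
\begin{align*}
\inf_{X\in\R^{d\times d}}\|D(X)^{-1}\exp(AXB^\top)-P\|_F=0,
\qquad D(X):=\diag(\exp(AXB^\top){\bf 1}_n),
\end{align*}
where $\exp$ acts entrywise. We call $a_i^\top Xb_j$ the \emph{score} of $(i,j)$.
\end{definition}

\begin{definition}[Sparse pattern]\label{def:pattern}
A set $E\subseteq[n]\times[n]$ is a \emph{$k$-pattern} if it has at most $k$ elements in each row and in each column. A \emph{matching} is a $1$-pattern. A matrix is \emph{$k$-sparse} if its support is a $k$-pattern.
\end{definition}

The $1$-sparse targets are the permutation matrices. The matrix of $\pi$ is attainable exactly when some $X$ satisfies $a_i^\top Xb_{\pi(i)}>a_i^\top Xb_j$ for all $i$ and all $j\ne\pi(i)$. We then call $\pi$ \emph{storable}. This is the usual top-1 criterion for a linear associative memory.

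\paragraph{From one permutation to every permutation}
For Gaussian embeddings and one fixed permutation, Barnfield, Kim, Nichani, Lee and Lu \cite{bkn26} proved that the threshold is $d^2=2n\log n$. Guo et al.\ \cite{ghd26} argue that one choice of embeddings should support every assignment, and call the resulting capacity \emph{permutation-independent}. They show that it is superlinear in $d$ for the Hebbian rule. For Gaussian embeddings and an optimal $X$, to our knowledge even the order of this capacity was open.

A union bound does not settle the question. When $d=n^{1/2+o(1)}$, a short key vector falls inside the convex hull of the other keys with probability at least $\exp(-O(d\log d))$, and then no permutation is storable. This probability is far larger than $1/n!$.

\paragraph{Turning attention into a kernel question}
The key step of \cite{gsx23} is the tensor trick $\vect(AXB^\top)=(A\otimes B)\vect(X)$. It regroups $n$ softmax regressions into one regression with $n^2$ design vectors $a_i\otimes b_j\in\R^{d^2}$. That paper uses it for Lipschitz bounds. We use its adjoint, $\vect(A^\top CB)=(A\otimes B)^\top\vect(C)$, which describes the obstructions to attaining a target.

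\begin{definition}[Vector version]\label{def:bad}
A \emph{kernel matrix} is a nonzero $C\in\R^{n\times n}$ with $A^\top CB=0$. For $\theta>0$, a pattern $E$ is \emph{$\theta$-bad} if some kernel matrix satisfies
\begin{align*}
\sum_{(i,j)\in E}|C_{ij}|\ \ge\ \theta\sum_{(i,j)\notin E}|C_{ij}|.
\end{align*}
Otherwise $E$ is \emph{$\theta$-good}.
\end{definition}

This is a null space property in the sense of compressed sensing \cite{cdd09}. The theory for independent design vectors does not apply, since any $d+1$ entries in one row already support a kernel matrix.

\section{Our Results}

Throughout, $A,B\in\R^{n\times d}$ are independent and have independent $\mathcal N(0,1)$ entries. Limits are taken as $n\to\infty$, and ``with high probability'' means with probability $1-o(1)$. Section~\ref{sec:res:threshold} gives the threshold, Section~\ref{sec:res:fine} describes both sides of it, and Section~\ref{sec:res:sketch} gives a consequence for sketching.

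\subsection{Threshold for Every Target}\label{sec:res:threshold}

\begin{theorem}[Worst-case capacity]\label{thm:main}
Suppose that
\begin{itemize}
\item $k$ is an integer with $1\le k\le n^{o(1)}$,
\item $\epsilon\in(0,1)$ is fixed.
\end{itemize}
Then the following hold with high probability.
\begin{itemize}
\item {\bf Part 1.} If $d^2\ge(2e+\epsilon)kn\log n$, then every $k$-sparse target is attainable.
\item {\bf Part 2.} If $d^2\le(2e-\epsilon)kn\log n$, then some $k$-sparse target is not attainable.
\end{itemize}
\end{theorem}

Taking $k=1$ and comparing with \cite{bkn26}, the worst-case capacity is asymptotically $1/e$ times the capacity for one permutation.

\subsection{Cross-Talk and the Number of Failures}\label{sec:res:fine}

The \emph{cross-talk} of a pattern measures how well it can be separated from the other pairs:
\begin{align*}
\ct(E):=\inf\Big\{\max_{(i,j)\notin E}|a_i^\top Xb_j| \ :\ a_i^\top Xb_j=1\text{ for all }(i,j)\in E\Big\},
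\end{align*}
with $\inf\emptyset=\infty$. Define
\begin{align*}
\phi(\tau):=\tfrac12(\tau-1-\log\tau).
\end{align*}
On $(0,1]$ this function decreases from $\infty$ to $0$.

\begin{theorem}[Both sides of the threshold]\label{thm:fine}
Suppose that
\begin{itemize}
\item $1\le k\le n^{o(1)}$ and $2kn\log n/d^2\to t\in(0,\infty)$,
\item $\tau_*\in(0,1)$ is the solution of $\phi(\tau_*)=t/2$.
\end{itemize}
Then the following limits hold in probability.
\begin{itemize}
\item {\bf Part 1.} The maximum of $\ct(E)$ over all $k$-patterns $E$ tends to $\sqrt{t/\tau_*}$.
\item {\bf Part 2.} If $k=1$ and $1/e<t<1$, the number $N_{\rm bad}$ of permutations that are not storable satisfies $d^{-2}\log N_{\rm bad}\to\frac12\log(et)$.
\end{itemize}
\end{theorem}

The constant $e$ enters through the identity
\begin{align}\label{eq:e}
t/2-\phi(t)=\tfrac12\log(et).
\end{align}
It shows that $\tau_*>t$ when $t<1/e$, and $\tau_*<t$ when $t>1/e$.

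Here is the heuristic picture for $k=1$. A permutation fails when its Hebbian matrix $\sum_ia_ib_{\pi(i)}^\top$ has squared norm below $t$ times the typical value. This has probability about $\exp(-\phi(t)d^2)$, and there are about $\exp(td^2/2)$ permutations. The main work is to prove that no other kind of failure is cheaper.

\subsection{Tensor Product Sketches}\label{sec:res:sketch}

We say that $Z\in\R^{n\times n}$ is \emph{recovered} if it is the unique minimizer of $\sum_{i,j}|Z'_{ij}|$ subject to $A^\top Z'B=A^\top ZB$.

\begin{theorem}[Uniform recovery]\label{thm:sketch}
Let $k$ and $\epsilon$ be as in Theorem~\ref{thm:main}. The following hold with high probability.
\begin{itemize}
\item {\bf Part 1.} If $d^2\ge(2e+\epsilon)kn\log n$, then every $k$-sparse real matrix is recovered.
\item {\bf Part 2.} If $d^2\le(2e-\epsilon)kn\log n$, then some $k$-sparse matrix is not recovered.
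\end{itemize}
\end{theorem}

All three theorems are first-order asymptotic statements. We do not treat tied embeddings, non-Gaussian embeddings, or rank constraints on $X$.

\paragraph{Roadmap.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:preli} lists notation and standard facts. Section~\ref{sec:equiv} relates attainability to the kernel. Section~\ref{sec:basic} proves five estimates. Section~\ref{sec:upper} bounds the probability that a pattern is bad, and Section~\ref{sec:lower} shows that hard patterns exist. Section~\ref{sec:final} deduces the three theorems.

\section{Related Work}\label{sec:related}

\paragraph{Associative Memory}
Matrix memories go back at least to \cite{koh72}, and \cite{bcb23,cdb24} use them to model transformer weights. \cite{nlb25} showed that the Hebbian rule stores a fixed assignment once $d^2$ exceeds $n$ by a polylogarithmic factor. The constant $2$ was conjectured in \cite{bkn26,ggm26} and proved in the revised version of \cite{bkn26}, which is the work closest to ours. The comparison of a matched score with the extreme value $\sqrt{2\log n}$ comes from these two papers. In these capacity results the assignment is independent of the embeddings. \cite{ghd26} treats all assignments for the Hebbian rule with suitably chosen embeddings, so its bounds concern a different model. \cite{lcw23} approximates sparse attention matrices with fixed weights and target-dependent inputs, which is the reverse of our setting.

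\paragraph{Sparse Recovery}
For independent Gaussian design vectors, the constants $2$ and $2e$ appear in the weak and strong thresholds of Donoho and Tanner \cite{dt09}. Their face counts use a uniformly random kernel, which $(A\otimes B)^\top$ does not have. Restricted isometry arguments for Kronecker products \cite{db12} handle at most $d$ nonzero entries. Dasarathy, Shah, Bhaskar and Nowak \cite{dsbn13} introduced $k$-sparse matrices under the name \emph{distributed sparse}. Their theorem recovers a fixed such matrix with $d=O(\sqrt{kn}\log n)$, using sparse binary $A$ and $B$. For $k=n^{o(1)}$ and Gaussian $A,B$, Theorem~\ref{thm:sketch} saves a factor $\log n$ in the sketch size $d^2$, covers all matrices at once, and has the exact constant.

\paragraph{Techniques}
We borrow four classical ideas. Lemma~\ref{lem:spread} uses a form of Maurey's empirical method \cite{pis81}. Lemma~\ref{lem:volume} bounds the volume of a polytope through its polar, as in \cite{glu89,bp90}. Part 1 of Lemma~\ref{lem:F} uses the ball contained in a Gaussian polytope \cite{glu89}. Lemma~\ref{lem:many} boosts a weak second moment bound by concentration, as in \cite{fri90}.

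\section{Preliminary}\label{sec:preli}

Section~\ref{sec:notation} fixes the notation and the asymptotic regime. Section~\ref{sec:facts} states the results that we use without proof.

\subsection{Notations}\label{sec:notation}

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ for the spectral, Frobenius, nuclear and entrywise $\ell_1$ norms. For vectors, $\|\cdot\|$ is the Euclidean norm. The \emph{mass} of a row is its $\ell_1$ norm. The matrix $C_E$ agrees with $C$ on $E$ and is zero elsewhere. We identify $\R^{d\times d}$ with $\R^{d^2}$ and write $\mathbb B$ for its Euclidean unit ball. For a measurable set $\mathcal K$, $\gamma(\mathcal K)$ is its standard Gaussian measure and $\vrad(\mathcal K)$ is the radius of a ball with the same volume. Put
\begin{align*}
L:=\log n,\qquad s:=kn,\qquad m:=d^2.
\end{align*}
Until Section~\ref{sec:final} we assume that $k=n^{o(1)}$, that $2sL/m\to t\in(0,\infty)$, and that $n$ is large. Hence
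\begin{align*}
d=n^{1/2+o(1)},\qquad s\log(kL)=o(m).
\end{align*}
Implicit constants may depend on $t$ and on parameters declared fixed. All $o(\cdot)$ terms are uniform over patterns and matrices.

\subsection{Facts}\label{sec:facts}

\begin{fact}[Gaussian tools, see \cite{ver18,sid67,hmt11}]\label{fac:gauss}
Let $g\sim\mathcal N(0,I_p)$.
\begin{itemize}
\item Part 1 (concentration). If $f$ is $\ell$-Lipschitz and $x\ge0$, each of the events $f(g)\ge\E f+x$ and $f(g)\le\E f-x$ has probability at most $\exp(-x^2/(2\ell^2))$.
\item Part 2. For $\tau\in(0,1]$, $\Pr[\|g\|^2\le\tau p]\le e^{-p\phi(\tau)}$. For fixed $\tau$, this probability is $e^{-p\phi(\tau)-o(p)}$.
\item Part 3. If $H$ has $d$ independent $\mathcal N(0,\Sigma)$ rows and $\beta\ge0$, then $\E e^{-\beta\|H\|_F^2/2}=\det(I+\beta\Sigma)^{-d/2}$.
\item Part 4 (\v Sid\'ak). $\Pr[\,|\langle g,v_l\rangle|\le x\text{ for all }l\,]\ge\prod_l\Pr[\,|\langle g,v_l\rangle|\le x\,]$.
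\item Part 5 (Slepian). Let $\xi_1,\dots,\xi_p$ be jointly Gaussian and standard, with correlations at most $\delta\in[0,1]$. Let $g_0\sim\mathcal N(0,1)$ be independent of $g$. Then $\Pr[\max_j\xi_j\le x]\le\Pr[\sqrt\delta g_0+\sqrt{1-\delta}\max_jg_j\le x]$.
\item Part 6 (Chevet--Gordon). For a fixed $S$ and a standard Gaussian matrix $G$ with $d$ columns, $\E\|SG\|\le\|S\|_F+\sqrt d\|S\|$.
\end{itemize}
\end{fact}

\begin{fact}[Volume, see \cite{agm15}]\label{fac:volume}
Let $\mathcal K\subseteq\R^p$ be measurable.
\begin{itemize}
\item Part 1. $\gamma(\mathcal K)$ is at most the Gaussian measure of the centered ball of radius $\vrad(\mathcal K)$.
\item Part 2 (Blaschke--Santal\'o). If $\mathcal K$ is a symmetric convex body with polar $\mathcal K^\circ$, then $\vrad(\mathcal K)\vrad(\mathcal K^\circ)\le1$.
\end{itemize}
\end{fact}

\begin{fact}\label{fac:comb}
Every $k$-pattern is a union of $k$ matchings (K\H onig's theorem). For $\eta\le1$, the unit sphere of $\R^p$ has an $\eta$-net of size at most $(3/\eta)^p$.
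\end{fact}

\begin{fact}[Typical embeddings, see \cite{ver18}]\label{fac:typical}
The following event $\G_1$ has probability $1-o(1)$.
\begin{itemize}
\item $\|a_i\|^2,\|b_j\|^2\le(1+1/L)d$ for all $i,j$, and $|\langle b_j,b_l\rangle|\le3\sqrt{dL}$ for all $j\ne l$.
\item All singular values of $A$ and $B$ lie in $[(1-n^{-1/5})\sqrt n,\,2\sqrt n]$.
\end{itemize}
\end{fact}

\section{Basic Equivalence}\label{sec:equiv}

This section gives one sufficient condition for attainability and one obstruction. Both are deterministic, and both use $\langle C,AXB^\top\rangle=\langle A^\top CB,X\rangle$.

\subsection{Good Patterns Are Attainable}

\begin{lemma}\label{lem:good}
Let $E$ be $\theta$-good. Then
\begin{itemize}
\item Part 1. Some $X$ has score $1$ on $E$ and scores in $[-\theta,\theta]$ off $E$. In particular $\ct(E)\le\theta$.
\item Part 2. If $\theta<1$, every target $P$ with support $E$ is attainable.
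\item Part 3. If $\theta<1$, every $Z$ supported in $E$ is recovered.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} Otherwise the subspace $\{AXB^\top\}$ misses the compact convex set of matrices that equal $1$ on $E$ and lie in $[-\theta,\theta]$ off $E$. Then some $C$ orthogonal to the subspace has positive inner product with every member of that set. So $C$ is a kernel matrix with $\sum_EC_{ij}>\theta\|C_{E^c}\|_1$, a contradiction.

{\bf Proof of Part 2.} No kernel matrix is supported in $E$, so the matrices $a_ib_j^\top$ with $(i,j)\in E$ are linearly independent. Hence some $X_0$ has scores $\log P_{ij}$ on $E$. With $X$ from Part 1, the attention matrix of $X_0+\beta X$ tends to $P$ as $\beta\to\infty$.

{\bf Proof of Part 3.} For every kernel matrix $C$, $\|Z+C\|_1\ge\|Z\|_1-\|C_E\|_1+\|C_{E^c}\|_1>\|Z\|_1$.
\end{proof}

\subsection{An Obstruction}

\begin{definition}\label{def:F}
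Let $F_{\max}(X):=\sum_{i=1}^n\max_ja_i^\top Xb_j$. Let $F(X)$ be the same sum with each maximum replaced by the $(k+1)$-th largest score in the row.
\end{definition}

\begin{lemma}\label{lem:obstruction}
Suppose that
\begin{itemize}
\item $P$ is a target with at least one zero entry,
\item $\langle X,A^\top PB\rangle<F_{\max}(X)$ for all $X\ne0$.
\end{itemize}
Then $P$ is neither attainable nor recovered.
\end{lemma}

\begin{proof}
Assume that the attention matrices of $X_1,X_2,\dots$ tend to $P$. Since $P$ has a zero entry, $\|X_l\|_F\to\infty$. Let $X$ be a limit point of $X_l/\|X_l\|_F$. If $P_{ij}>0$, the gap between the score of $(i,j)$ under $X_l$ and the largest score in row $i$ stays bounded. So $(i,j)$ has the largest score in its row under $X$. This gives $\langle X,A^\top PB\rangle=F_{\max}(X)$, a contradiction.

Next, $F_{\max}$ is the support function of the polytope $\{A^\top P'B:P'\text{ row-stochastic}\}$, so $A^\top PB$ is an interior point of it. Hence $(1+\eta)A^\top PB=A^\top P'B$ for some $\eta>0$ and some row-stochastic $P'$. The matrix $P'/(1+\eta)$ has the same sketch as $P$ and a smaller $\ell_1$ norm.
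\end{proof}

\section{Bounds for Basic Quantities}\label{sec:basic}

Section~\ref{sec:gram} controls the covariance matrices that arise after conditioning on $B$. Sections~\ref{sec:smallball} and~\ref{sec:spread} show that a kernel matrix cannot concentrate on a small matching. Section~\ref{sec:vol} bounds the volume of the convex hull of the design vectors. Section~\ref{sec:F} bounds $F$ from below.

\subsection{Upper Bound for Gram Matrices}\label{sec:gram}

\begin{lemma}\label{lem:gram}
The following event $\G_2$, which depends only on $B$, has probability $1-o(1)$. For every $R>0$ and every $\Omega\in\R^{n\times n}$ whose rows have mass at most $R$,
\begin{align*}
\|B^\top\Omega B-\tr(\Omega)I_d\|_*\le R\,n^{0.76}d.
\end{align*}
\end{lemma}

\begin{proof}
The left side is a seminorm in $\Omega$. So we may take $R=1$ and assume that each row of $\Omega$ has one nonzero entry, equal to $\pm1$. Split $\Omega$ into its positive diagonal, negative diagonal and off-diagonal parts. We bound each contribution by $O(d\sqrt{nd})=n^{3/4+o(1)}d$.

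{\bf Diagonal parts.} Let $B_U$ consist of the rows in a set $U$ of size $v\ge1$. Let $\sigma_1,\dots,\sigma_d$ be the square roots of the eigenvalues of $B_U^\top B_U$, and put $f_U:=(\sum_l(\sigma_l-\sqrt v)^2)^{1/2}$. The vector of singular values is $1$-Lipschitz in the Frobenius norm, hence so is $f_U$. Also
\begin{align*}
\E f_U^2\le\E\|B_U^\top B_U-vI\|_F^2/v=d(d+1).
\end{align*}
By Part 1 of Fact~\ref{fac:gauss}, $f_U\le3d$ for all $U$, except with probability $2^ne^{-m/2}=o(1)$. By Cauchy--Schwarz,
\begin{align*}
\|B_U^\top B_U-vI\|_*=\sum_l|\sigma_l-\sqrt v|(\sigma_l+\sqrt v)\le f_U(f_U+2\sqrt{vd})=O(d\sqrt{nd}).
\end{align*}

{\bf Off-diagonal part.} This part has trace zero and equals $4$ times the average of $\Omega_{U\times U^c}$ over all $U\subseteq[n]$. Fix $U$ and $\Omega$, and condition on $B_{U^c}$. Then $B^\top\Omega_{U\times U^c}B=B_U^\top Y$ for a fixed matrix $Y$ whose rows are $0$ or $\pm b_j$. The function $B_U\mapsto\|B_U^\top Y\|_*$ is $\|Y\|_F$-Lipschitz. Its mean is at most $\sqrt d\,(\E\|B_U^\top Y\|_F^2)^{1/2}=d\|Y\|_F$.

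There are at most $2^n(2n)^n=e^{O(m)}$ pairs $(U,\Omega)$. So, with high probability, $\|B_U^\top Y\|_*=O(d)\|Y\|_F$ for all of them. On $\G_1$ we have $\|Y\|_F\le\sqrt{2nd}$.
\end{proof}

\subsection{Lower Bound for One Sketch}\label{sec:smallball}

\begin{lemma}\label{lem:smallball}
There is an absolute constant $c_0>0$ with the following property. If a fixed $Z\in\R^{n\times n}$ has $p\ge1$ singular values that are at least $\sigma>0$, then
\begin{align*}
\Pr[\|A^\top ZB\|_F^2\le c_0\sigma^2pd^2]\le\exp(-c_0d\min\{p,d\}).
\end{align*}
\end{lemma}

\begin{proof}
Let $u:=\min\{p,d\}$ and $v:=\max\{p,d\}$. We have $B^\top Z^\top ZB\succeq\sigma^2G^\top G$, where $G=V^\top B$ for some $V\in\R^{n\times p}$ with orthonormal columns. Thus $G$ is standard Gaussian. By Part 3 of Fact~\ref{fac:gauss},
\begin{align*}
\E\exp\Big(-\frac{\|A^\top ZB\|_F^2}{2\sigma^2v}\Big)\le\E\det(I+G^\top G/v)^{-d/2}.
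\end{align*}
Let $g_1,\dots,g_u\in\R^v$ be the rows of $G$ if $p\le d$, and its columns otherwise. The determinant is the Gram determinant of the vectors $(e_l,g_l/\sqrt v)$. So it is at least $\prod_l(1+\chi_l/v)$, where $\chi_l$ is the squared distance from $g_l$ to the span of $g_1,\dots,g_{l-1}$.

The $\chi_l$ are independent chi-squared variables with $v-l+1$ degrees of freedom. For $l\le\lceil u/2\rceil$, Part 2 of Fact~\ref{fac:gauss} gives
\begin{align*}
\E(1+\chi_l/v)^{-d/2}\le(5/4)^{-d/2}+e^{-\phi(1/2)v/2}\le e^{-cd}
\end{align*}
for an absolute $c>0$. Hence the first expectation is at most $e^{-cdu/2}$. Since $pd=uv$, Markov's inequality proves the lemma with $c_0=c/4$.
\end{proof}

\subsection{Upper Bound for Kernel Matrices on Small Matchings}\label{sec:spread}

\begin{lemma}\label{lem:spread}
The following event $\G_3$ has probability $1-o(1)$. For every kernel matrix $C$ and every matching $T$ with $|T|\le n^{0.96}$,
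\begin{align*}
\|C_T\|_1\le n^{-0.004}\|C\|_1.
\end{align*}
\end{lemma}

\begin{proof}
Normalize $\|C\|_1=1$ and put $w:=n^{0.005}$. We show that, for $1\le r\le n^{0.96}$, there is no matching of size $r$ on which all $|C_{ij}|>1/(wr)$. The $r$-th largest entry on $T$ is then at most $1/(wr)$ in absolute value, and summing over $r$ gives the lemma. Suppose that $\G_1$ holds and that such a matching exists.

{\bf Step 1: rounding.} Let $N:=\lceil w^4r\rceil$. Round the entries of $C$ to adjacent multiples of $1/N$, independently and without bias, and call the result $\wt C$. Then $\E\|\wt C\|_1=1$ and
\begin{align*}
\E\|A^\top\wt CB\|_F^2=\sum_{i,j}\mathrm{Var}(\wt C_{ij})\|a_i\|^2\|b_j\|^2\le2d^2/N,
\end{align*}
where the 1st step uses $A^\top CB=0$, and the 2nd step uses $\G_1$ and $\mathrm{Var}(\wt C_{ij})\le|C_{ij}|/N$.

Let $\mathcal Z_r$ be the set of matrices with entries in $\mathbb Z/N$ and $\ell_1$ norm at most $3$ that have absolute value at least $\alpha:=1/(2wr)$ throughout some matching of size $r$. This set is not random, and $|\mathcal Z_r|\le(2n^2+1)^{3N}$. By Markov's inequality, some $\wt C\in\mathcal Z_r$ satisfies
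\begin{align}\label{eq:small}
\|A^\top\wt CB\|_F^2\le6d^2/N.
\end{align}

{\bf Step 2: singular values.} Take any $Z\in\mathcal Z_r$, and consider the $r\times r$ submatrix that has the matching as its diagonal. Keep each index independently with probability $q:=1/(48w)$. The kept off-diagonal entries have expected $\ell_1$ norm at most $3q^2$. Now discard each index whose kept row or column has off-diagonal $\ell_1$ norm above $\alpha/2$. The expected number of remaining indices is at least
\begin{align*}
qr-12q^2/\alpha=r/(96w).
\end{align*}
On the remaining indices, the off-diagonal part has spectral norm at most $\alpha/2$. So $Z$ has at least $p:=\lceil r/(96w)\rceil$ singular values that are at least $\alpha/2$.

{\bf Step 3: union bound.} We have $c_0(\alpha/2)^2pd^2\ge c_0d^2/(1536w^3r)>6d^2/N$. By Lemma~\ref{lem:smallball}, the probability that some member of $\mathcal Z_r$ satisfies Eq.~\eqref{eq:small} is at most
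\begin{align*}
\exp\big(O(n^{0.02}rL)-c_0\min\{dr/(96w),\,d^2\}\big)\le\exp(-n^{0.03}r).
\end{align*}
Here we used $d/w\ge n^{0.49}$ and $d^2\ge n\ge n^{0.04}r$. The sum over $r$ is $o(1)$.
\end{proof}

\subsection{Upper Bound for the Volume of the Hull}\label{sec:vol}

The next estimate is deterministic, so dependence among the design vectors does not affect it.

\begin{lemma}\label{lem:volume}
Suppose that
\begin{itemize}
\item $v_1,\dots,v_{n^2}\in\R^m$ have norm at most $\nu:=(1+1/L)\sqrt m$,
\item $\mathcal C:=\conv\{\pm v_l\}+\eta\sqrt L\,\mathbb B$, where $\eta=o(1)$.
\end{itemize}
Then $\vrad(\mathcal C)\le(1+o(1))\sqrt{2L}$.
\end{lemma}

\begin{proof}
Let $\mathcal K:=\{y:\|y\|\le2\sqrt m\text{ and }|\langle y,v_l\rangle|\le\nu\sqrt{2L}\text{ for all }l\}$. Then
\begin{align*}
\gamma(\mathcal K)\ge(1-1/n)^{n^2}-e^{-m/2}=e^{-o(m)},
\end{align*}
where the 1st step uses Parts 1 and 4 of Fact~\ref{fac:gauss}, and the 2nd step uses $n=o(m)$. Part 1 of Fact~\ref{fac:volume} and Part 2 of Fact~\ref{fac:gauss} now force $\vrad(\mathcal K)\ge(1-o(1))\sqrt m$. By Part 2 of Fact~\ref{fac:volume}, $\vrad(\mathcal K^\circ)\le(1+o(1))/\sqrt m$. Finally, $\mathcal C\subseteq(\nu\sqrt{2L}+2\eta\sqrt{Lm})\,\mathcal K^\circ$.
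\end{proof}

\subsection{Lower Bound for the Competing Scores}\label{sec:F}

\begin{lemma}\label{lem:F}
Suppose that
\begin{itemize}
\item $\epsilon\in(0,1)$ is fixed and $r:=\lceil d/L^{1/4}\rceil$,
\item $\tail(X)$ is the Frobenius distance from $X$ to the matrices of rank at most $r$.
\end{itemize}
Then, with high probability, every $X$ with $\|X\|_F=1$ satisfies
\begin{itemize}
\item Part 1. $F(X)\ge n\sqrt L/4$.
\item Part 2. $F(X)\ge(\tail(X)-\epsilon)\,n\sqrt{2L}$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} Split $[n]$ into $k+1$ groups of size $n^{1-o(1)}$, and fix a unit vector $v\in\R^d$. The probability that some group has $\langle v,b_j\rangle\le0.6\sqrt L$ for all its members is at most $\exp(-n^{0.8})$. By Part 1 of Fact~\ref{fac:gauss}, $\sum_i|\langle a_i,v\rangle|\ge0.6n$ except with probability $e^{-\Omega(n)}$.

Take a union bound over a $(1/d)$-net of size at most $e^{dL}$, and use $\G_1$. With high probability, for all $v\in\R^d$, the $(k+1)$-th largest $\langle v,b_j\rangle$ is at least $\sqrt L\|v\|/2$, and $\sum_i|\langle a_i,v\rangle|\ge n\|v\|/2$.

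In particular, the $i$-th term of $F(X)$ is at least $\sqrt L\|X^\top a_i\|/2\ge0$. For $g\sim\mathcal N(0,I_d)$,
\begin{align*}
\sqrt{2/\pi}\sum_i\|X^\top a_i\|=\E_g\sum_i|\langle a_i,Xg\rangle|\ge\frac n2\E_g\|Xg\|\ge\frac n2\sqrt{2/\pi},
\end{align*}
where the last step is Jensen's inequality in a singular basis of $X$. This proves Part 1.

{\bf Proof of Part 2.} Let $\eta:=\epsilon/10$. Fix $B$ satisfying its conditions in $\G_1$, and fix a unit $X$ with $x:=\tail(X)\ge\eta$. Write $X=X_1+X_2$, where $X_1$ consists of the top $r$ terms of the singular value decomposition. Then $\|X_2\|_F=x$ and $\|X_2\|^2\le L^{1/4}/d$.

Put $y_j:=X_2b_j$. We have $\sum_j\|y_j\|^2\ge(1-o(1))nx^2$ and $\|y_j\|^2\le2L^{1/4}$. Hence the set
\begin{align*}
J_0:=\{j:\|y_j\|\ge(1-\eta)x\}
\end{align*}
has size at least $\eta^3n/(4L^{1/4})$.

Let $\delta:=1/(kL^3)$. Call $j,l\in J_0$ neighbors if $\langle y_j,y_l\rangle>\delta\|y_j\|\|y_l\|$. Let $U$ be the set of neighbors of $l$, and let $v$ be the unit vector along $X_2^\top y_l$. Every $j\in U$ has $\langle b_j,v\rangle\ge\delta'\sqrt d$, where $\delta':=\delta\eta(1-\eta)L^{-1/8}=n^{-o(1)}$. Therefore
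\begin{align*}
|U|\delta'^2d\le\|B_UB_U^\top\|\le2d+3|U|\sqrt{dL},
\end{align*}
where the 2nd step bounds the spectral norm by the largest row mass. So $|U|\le4/\delta'^2=n^{o(1)}$.

Now consider one row $a_i$, and condition on $z_i:=X_1^\top a_i$. The column spaces of $X_1$ and $X_2$ are orthogonal, so this does not change the joint law of the variables $\xi_j:=\langle a_i,y_j\rangle/\|y_j\|$, $j\in J_0$. Since $\|B\|\le2\sqrt n$, at most $4n/L^{1/2}$ indices have $|\langle z_i,b_j\rangle|>L^{1/4}\|z_i\|$. Remove them from $J_0$. From the rest, choose greedily $n^{1-o(1)}$ indices of which no two are neighbors, and split them into $k+1$ groups of size $n^{1-o(1)}$. For each group $J$,
\begin{align*}
\Pr[\max_{j\in J}\xi_j\le(1-2\eta)\sqrt{2L}]
\le&~\Pr[\sqrt\delta g_0\le-\eta\sqrt{2L}]+\Pr[\sqrt{1-\delta}\max_{j\in J}g_j\le(1-\eta)\sqrt{2L}]\\
\le&~\exp(-\eta^2kL^4)+\exp(-n^{\eta}),
\end{align*}
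where the 1st step is Part 5 of Fact~\ref{fac:gauss}, and the 2nd step holds because each $g_j$ exceeds the level with probability $n^{-(1-\eta)^2-o(1)}$. So, except with probability $\exp(-kL^3)$, the $i$-th term of $F(X)$ is at least
\begin{align}\label{eq:row}
(1-3\eta)x\sqrt{2L}-L^{1/4}\|z_i\|.
\end{align}

The rows are independent given $B$. More than $\eta n$ of them miss the bound \eqref{eq:row} with probability at most $2^n\exp(-\eta sL^3)=\exp(-\Omega(mL^2))$. This allows a union bound over a $(1/d)$-net of unit matrices, which has size at most $e^{mL}$.

The exceptional rows contribute at least $0$, by the proof of Part 1. On $\G_1$, $\sum_i\|z_i\|\le\sqrt n\|AX_1\|_F\le2n$. Hence $F(X)\ge(\tail(X)-5\eta)n\sqrt{2L}$ at every net point with $\tail(X)\ge\eta$. At the other net points this bound follows from $F\ge0$. Finally, $\tail$ is $1$-Lipschitz and $F$ is $2nd$-Lipschitz on $\G_1$, which gives Part 2 for all unit $X$.
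\end{proof}

\section{Probability of a Bad Pattern}\label{sec:upper}

In this section $\theta>\sqrt t$ is fixed, $E$ is a fixed $k$-pattern, and $K:=n^{0.05}$. Section~\ref{sec:anchor} replaces the part of a kernel matrix on $E$ by a member of a short list. Section~\ref{sec:oneanchor} treats one member of that list. The part off $E$ is never discretized, and this is what preserves the constant.

\subsection{Rounding a Kernel Matrix}\label{sec:anchor}

\begin{definition}\label{def:anchor}
An \emph{anchor} is a matrix $\Lambda$ supported in $E$ such that
\begin{itemize}
\item its entries are integer multiples of $1/L$, and $(1-2/L)s\le\|\Lambda\|_1\le s$,
\item each of its rows has mass at most $K$.
\end{itemize}
A \emph{companion} of $\Lambda$ is a matrix $M\in\R^{n\times n}$ such that
\begin{itemize}
\item $A^\top\Lambda B=A^\top MB$ and $\|M\|_1\le(1/\theta+2/L)s$,
\item $|M_{ij}|\le1/L$ whenever $\Lambda_{ij}\ne0$,
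\item row $i$ of $M$ has mass at most $K$ whenever row $i$ of $\Lambda$ is nonzero.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:anchor}
There are at most $e^{o(m)}$ anchors. If $\G_3$ holds and $E$ is $\theta$-bad, then some anchor has a companion.
\end{lemma}

\begin{proof}
The matrix $L\Lambda$ is an integer vector with at most $s$ coordinates and $\ell_1$ norm at most $sL$. There are at most $(2e(L+1))^s=e^{o(m)}$ such vectors.

Let $C$ witness that $E$ is $\theta$-bad. Then $C_E\ne0$, and we scale so that $\|C_E\|_1=s$ and $\|C_{E^c}\|_1\le s/\theta$. Call a row of $C$ heavy if its mass exceeds $K$. There are at most $(1+1/\theta)s/K\le n^{0.96}$ heavy rows. By Fact~\ref{fac:comb}, the part of $E$ in these rows is a union of $k$ matchings, each of size at most $n^{0.96}$. By $\G_3$, the $\ell_1$ norm of $C$ on that part is at most $kn^{-0.004}(1+1/\theta)s\le s/L$.

Obtain $\Lambda$ from $C_E$ by setting the heavy rows to zero and rounding every other entry toward zero to a multiple of $1/L$. Then $\|C_E-\Lambda\|_1\le2s/L$, so $\Lambda$ is an anchor. The matrix $M:=\Lambda-C$ satisfies $|M_{ij}|\le|C_{ij}|$ for all $i,j$, and it is a companion of $\Lambda$.
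\end{proof}

\subsection{One Anchor}\label{sec:oneanchor}

\begin{lemma}\label{lem:oneanchor}
For every anchor $\Lambda$,
\begin{align*}
\Pr[\G_1\cap\G_2\cap\{\Lambda\text{ has a companion}\}]\le\exp(-m\phi(t/\theta^2)+o(m)).
\end{align*}
\end{lemma}

\begin{proof}
Fix $B\in\G_2$. Let $\lambda:=\|\Lambda\|_F$. Since $|E|\le s$, we have $\lambda\ge(1-2/L)\sqrt s$, and in particular $s\le2\lambda^2$.

{\bf Step 1: isolating $m$ Gaussian coordinates.} Take a polar decomposition $\Lambda B=W\Sigma^{1/2}$, where $W\in\R^{n\times d}$ has orthonormal columns and $\Sigma:=B^\top\Lambda^\top\Lambda B$. Write
\begin{align*}
A=A_\perp+W\Gamma^\top,\qquad\Gamma:=A^\top W,\qquad A_\perp:=(I-WW^\top)A.
\end{align*}
Then $\Gamma$ is a $d\times d$ standard Gaussian matrix independent of $A_\perp$, and $A^\top\Lambda B=\Gamma\Sigma^{1/2}$.

Fix $A_\perp$ as well. Let $\mathcal S$ be the set of $\Gamma$ with $\|\Gamma\|_F\le\sqrt Ld$ for which $\G_1$ holds and $\Lambda$ has a companion. Since $\Pr[\|\Gamma\|_F>\sqrt Ld]=e^{-\Omega(mL)}$, it suffices to bound $\gamma(\mathcal S)$.

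We may assume that $\mathcal S$ is nonempty. Fix one point $\Gamma_0\in\mathcal S$, and let $A_0:=A_\perp+W\Gamma_0^\top$. Its rows satisfy $\|a_{0,i}\|^2\le(1+1/L)d$. For any $\Gamma\in\mathcal S$ with companion $M$, we have $A^\top=A_0^\top+(\Gamma-\Gamma_0)W^\top$. So the equation $A^\top\Lambda B=A^\top MB$ becomes
\begin{align}\label{eq:key}
\lambda\Gamma=A_0^\top MB+(\Gamma-\Gamma_0)W^\top MB-\Gamma(\Sigma^{1/2}-\lambda I).
\end{align}

{\bf Step 2: the last two terms are small up to low rank.} Each column of $\Lambda$ has at most $k$ nonzero entries, each at most $K$ in absolute value. By Definition~\ref{def:anchor}, the rows of $\Lambda^\top\Lambda$ and of $\Lambda^\top M$ therefore have mass at most $kK^2\le n^{0.11}$. By $\G_2$,
\begin{align}\label{eq:nuclear}
\|\Sigma-\lambda^2I\|_*\le n^{0.87}d,\qquad\|B^\top\Lambda^\top MB-\langle\Lambda,M\rangle I\|_*\le n^{0.87}d.
\end{align}
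Let $r:=\lceil dn^{-0.05}\rceil$. Since $n^{0.92}\le s/L$, each matrix in Eq.~\eqref{eq:nuclear} has at most $r$ singular values above $s/L$.

Let $\Pi$ be the spectral projection of $\Sigma$ onto the eigenvalues within $s/L$ of $\lambda^2$. Then $I-\Pi$ has rank at most $r$, and $\|(\Sigma^{1/2}-\lambda I)\Pi\|\le2\lambda/L$. Let $Q$ be the inverse of $\Sigma^{1/2}$ on the range of $\Pi$, extended by zero. Then $\|Q\|\le2/\lambda$ and $Q\Sigma^{1/2}=\Pi$, so
\begin{align*}
W^\top MB=(I-\Pi)W^\top MB+QB^\top\Lambda^\top MB.
\end{align*}
Also $|\langle\Lambda,M\rangle|\le\|\Lambda\|_1/L\le s/L$. Thus $W^\top MB$ is a matrix of rank at most $2r$ plus a matrix of spectral norm at most $(2/\lambda)(2s/L)\le8\lambda/L$. Substituting both decompositions into Eq.~\eqref{eq:key} gives
\begin{align}\label{eq:decomp}
\Gamma=A_0^\top MB/\lambda+\Xi+\Theta,\qquad\|\Xi\|_F\le18d/\sqrt L,\qquad\mathrm{rank}(\Theta)\le3r.
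\end{align}

{\bf Step 3: covering $\mathcal S$.} The first term of Eq.~\eqref{eq:decomp} lies in $\alpha\conv\{\pm a_{0,i}b_j^\top\}$, where
\begin{align*}
\alpha:=\frac{(1/\theta+2/L)\sqrt s}{1-2/L}.
\end{align*}
Eq.~\eqref{eq:decomp} then shows that $\|\Theta\|_F=O(d\sqrt s)\le n^2$. Write $\Theta=UV^\top$, where $U,V\in\R^{d\times3r}$ have entries bounded by $n^2$, and round these entries to multiples of $n^{-5}$. This moves $\Theta$ by at most $1$ and leaves $e^{O(rdL)}=e^{o(m)}$ possibilities. So $\mathcal S$ is covered by $e^{o(m)}$ translates of the single set
\begin{align*}
\mathcal C:=\alpha\conv\{\pm a_{0,i}b_j^\top\}+(18d/\sqrt L+1)\,\mathbb B.
\end{align*}
The radius of the added ball is $O(\alpha)=o(\alpha\sqrt L)$. By Lemma~\ref{lem:volume},
\begin{align*}
\vrad(\mathcal C)^2\le(1+o(1))\,2L\alpha^2=(t/\theta^2+o(1))\,m.
\end{align*}
By Part 1 of Fact~\ref{fac:volume} and Part 2 of Fact~\ref{fac:gauss}, every translate of $\mathcal C$ has Gaussian measure at most $\exp(-m\phi(t/\theta^2)+o(m))$. Summing over the translates and integrating over $A_\perp$ and $B$ completes the proof.
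\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:upper}
Let $\theta>\sqrt t$ be fixed and let $\G:=\G_1\cap\G_2\cap\G_3$. Then $\Pr[\G]=1-o(1)$, and every $k$-pattern $E$ satisfies
\begin{align*}
\Pr[\G\cap\{E\text{ is }\theta\text{-bad}\}]\le\exp(-m\phi(t/\theta^2)+o(m)).
\end{align*}
\end{theorem}

\begin{proof}
The first claim combines Fact~\ref{fac:typical}, Lemma~\ref{lem:gram} and Lemma~\ref{lem:spread}. For the second, apply Lemma~\ref{lem:anchor} and sum Lemma~\ref{lem:oneanchor} over all anchors.
\end{proof}

The event $\G$ does not depend on $E$. Local accidents, such as a short key vector, are thus excluded once and not once per pattern.

\section{Existence of Hard Patterns}\label{sec:lower}

In this section $k$ divides $n$, and $\tau\in(\tau_*,1)$ is fixed, so that $\phi(\tau)<t/2$. Section~\ref{sec:family} defines a family of patterns. Section~\ref{sec:moments} shows that many of them have an unusually small sketch. Section~\ref{sec:lowermain} compares such a sketch with $F$.

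\subsection{A Family of Patterns}\label{sec:family}

\begin{definition}
Let $\mathcal P$ be the set of $n\times n$ matrices made of $k\times k$ blocks, each a permutation matrix of order $n/k$. For $S\in\mathcal P$ put $H_S:=A^\top SB/\sqrt s$. Let $\Delta_S$ be the Frobenius distance from $H_S$ to
\begin{align*}
\mathcal T:=\{H\in\R^{d\times d}:\|H\|_F^2\le\tau m,\ \|H\|\le3\sqrt d\}.
\end{align*}
Call $S$ \emph{short} if $\Delta_S\le3dn^{-0.1}$.
\end{definition}

Every row and column of $S\in\mathcal P$ has $k$ ones, so $S/k$ is a $k$-sparse target. For $k=1$, $\mathcal P$ is the set of all permutation matrices.

\begin{lemma}\label{lem:count}
We have $|\mathcal P|=e^{tm/2+o(m)}$. For $S\in\mathcal P$ and $q\in[0,1]$, at most $|\mathcal P|e^{-qtm/2+o(m)}$ matrices $S'\in\mathcal P$ have $\langle S,S'\rangle=qs$.
\end{lemma}

\begin{proof}
Let $n':=n/k$. Then $\log|\mathcal P|=k^2\log(n'!)=s(L-\log k-O(1))$. A uniform permutation matrix of order $n'$ contains $l$ given entries with probability at most $(n'-l)!/n'!\le(e/n')^l$. So the fraction of $S'$ that share $qs$ entries with $S$ is at most $2^s(ek/n)^{qs}=e^{-qsL+o(m)}$.
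\end{proof}

\subsection{First and Second Moments}\label{sec:moments}

\begin{lemma}\label{lem:moments}
Suppose that
\begin{itemize}
\item $B\in\G_2$ is fixed, and probabilities are over $A$,
\item $S,S'\in\mathcal P$ and $\langle S,S'\rangle=qs$.
\end{itemize}
Then
\begin{itemize}
\item Part 1. $\Pr[S\text{ is short}]\ge\exp(-m\phi(\tau)-o(m))$.
\item Part 2. $\Pr[S\text{ and }S'\text{ are short}]\le\exp(-(2-q)m\phi(\tau)+o(m))$.
\end{itemize}
\end{lemma}

\begin{proof}
The rows of $S^\top S'$ have mass $k^2$, and its trace is $qs$. By $\G_2$,
\begin{align}\label{eq:cov}
\|B^\top S^\top S'B/s-qI\|_*\le dn^{-0.2}.
\end{align}
This includes the case $S'=S$, where $q=1$.

{\bf Proof of Part 1.} The matrix $H_S$ has the law of $\Gamma\Sigma^{1/2}$, where $\Gamma$ is standard Gaussian and $\Sigma=B^\top S^\top SB/s$. If $\Gamma\in\mathcal T$, then
\begin{align*}
\|\Gamma\Sigma^{1/2}-\Gamma\|_F\le3\sqrt d\,\|\Sigma-I\|_*^{1/2}\le3dn^{-0.1},
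\end{align*}
where the 1st step uses $(\sqrt y-1)^2\le|y-1|$, and the 2nd step is Eq.~\eqref{eq:cov}. The ratio $\|\Gamma\|/\|\Gamma\|_F$ is independent of $\|\Gamma\|_F$. By Parts 1 and 6 of Fact~\ref{fac:gauss}, it is at most $3/\sqrt d$ with probability at least $1/2$. So $\Pr[\Gamma\in\mathcal T]\ge\frac12\Pr[\|\Gamma\|_F^2\le\tau m]$, and Part 2 of Fact~\ref{fac:gauss} applies.

{\bf Proof of Part 2.} If both matrices are short, then $\|H_S\|_F^2+\|H_{S'}\|_F^2\le(2\tau+o(1))m$. The matrix $[H_S,H_{S'}]$ has $d$ independent Gaussian rows. By Eq.~\eqref{eq:cov}, their covariance is within $4dn^{-0.2}$ in nuclear norm of $\left(\begin{smallmatrix}1&q\\q&1\end{smallmatrix}\right)\otimes I_d$.

On positive semidefinite matrices, $\Sigma\mapsto\log\det(I+\beta\Sigma)$ is $\beta$-Lipschitz in the nuclear norm. So for bounded $\beta\ge0$, Part 3 of Fact~\ref{fac:gauss} and Markov's inequality bound the probability by $e^{-m\psi+o(m)}$, where
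\begin{align*}
\psi:=\tfrac12\log(1+\beta(1+q))+\tfrac12\log(1+\beta(1-q))-\beta\tau.
\end{align*}
Choose $\beta_0:=1/\tau-1$, $\beta:=\beta_0/(1+q)$ and $x:=(1-q)/(1+q)$. Then
\begin{align*}
\psi=h(1)+h(x),\qquad h(y):=\tfrac12\big(\log(1+\beta_0y)-\beta_0\tau y\big).
\end{align*}
The function $h$ is concave, with $h(0)=0$, $h(1)=\phi(\tau)$ and $h'(1)=0$. Hence
\begin{align*}
h(1)-h(x)=&~(1-x)^2\int_0^1(1-u)\,|h''(1-u(1-x))|\,\mathrm du\\
\le&~(1-x)^2\,(h(1)-h(0))\\
\le&~q\,\phi(\tau),
\end{align*}
where the 1st step is Taylor's formula, the 2nd step holds because $|h''|$ is decreasing and so the integral is largest at $x=0$, and the 3rd step uses $(1-x)^2=4q^2/(1+q)^2\le q$. Thus $\psi\ge(2-q)\phi(\tau)$.
\end{proof}

\begin{lemma}\label{lem:many}
With high probability, at least $\exp(m(t/2-\phi(\tau))-o(m))$ matrices $S\in\mathcal P$ have $\Delta_S=o(d)$.
\end{lemma}

\begin{proof}
Let $\mathcal P_B:=\{S\in\mathcal P:\|SB\|\le2\sqrt s\}$. We have $\|S\|_F=\sqrt s$ and $\|S\|=k$. By Parts 1 and 6 of Fact~\ref{fac:gauss}, each $S$ lies in $\mathcal P_B$ with probability $1-o(1)$. By Markov's inequality, $|\mathcal P_B|\ge|\mathcal P|/2$ with high probability. Fix $B\in\G_2$ with this property.

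Let $N$ be the number of short matrices in $\mathcal P_B$. By Lemmas~\ref{lem:count} and~\ref{lem:moments}, $\E N\ge|\mathcal P|e^{-m\phi(\tau)-o(m)}$ and
\begin{align*}
\E N^2\le|\mathcal P|^2e^{-2m\phi(\tau)+o(m)}\sum_{q\in\{0,1/s,\dots,1\}}e^{-qm(t/2-\phi(\tau))}\le(\E N)^2e^{o(m)},
\end{align*}
where the last step uses $\phi(\tau)<t/2$. Let $N_0:=\lceil\E N/2\rceil$. The Paley--Zygmund inequality gives $\Pr[N\ge N_0]\ge(\E N)^2/(4\E N^2)\ge e^{-o(m)}$.

Let $f(A)$ be the $N_0$-th smallest value of $\Delta_S$ over $S\in\mathcal P_B$. Each of these $\Delta_S$ is $2$-Lipschitz in $A$, hence so is $f$. We have shown that $\Pr[f\le3dn^{-0.1}]\ge e^{-o(m)}$. The lower tail in Part 1 of Fact~\ref{fac:gauss} forces $\E f=o(d)$. The upper tail then gives $f\le\E f+\sqrt d=o(d)$ with high probability.
\end{proof}

\subsection{Main Result}\label{sec:lowermain}

\begin{theorem}\label{thm:lower}
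Suppose that
\begin{itemize}
\item $k$ divides $n$,
\item $\tau\in(\tau_*,1)$ and $\mu>\sqrt{\tau/t}$ are fixed.
\end{itemize}
Then, with high probability, at least $\exp(m(t/2-\phi(\tau))-o(m))$ matrices $S\in\mathcal P$ satisfy
\begin{align}\label{eq:hard}
\langle X,A^\top(S/k)B\rangle\le\mu F(X)\quad\text{and}\quad F(X)>0\qquad\text{for all }X\ne0.
\end{align}
\end{theorem}

\begin{proof}
Take any $S$ from Lemma~\ref{lem:many}, and let $H\in\mathcal T$ be nearest to $H_S$. By homogeneity assume $\|X\|_F=1$. Write $X=X_1+X_2$ as in Lemma~\ref{lem:F}, with $r=\lceil d/L^{1/4}\rceil$. Then
\begin{align*}
\langle X,H_S\rangle\le\sqrt r\,\|H\|+\tail(X)\|H\|_F+\Delta_S\le(\sqrt\tau\tail(X)+o(1))\,d.
\end{align*}
Therefore
\begin{align*}
\langle X,A^\top(S/k)B\rangle\le&~(\sqrt{\tau/t}\,\tail(X)+o(1))\,n\sqrt{2L}\\
\le&~\sqrt{\tau/t}\,F(X)+(\epsilon\sqrt{\tau/t}+o(1))\,n\sqrt{2L}\\
\le&~\mu F(X),
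\end{align*}
where the 1st step uses $d\sqrt s/k=(1+o(1))n\sqrt{2L/t}$, the 2nd step is Part 2 of Lemma~\ref{lem:F}, and the 3rd step follows from Part 1 of that lemma once the fixed $\epsilon$ is small enough. Part 1 also gives $F(X)>0$.
\end{proof}

\section{Worst-Case Capacity}\label{sec:final}

We now combine Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower}.

If $k$ does not divide $n$, we apply Theorem~\ref{thm:lower} to the first $k\lfloor n/k\rfloor$ rows of $A$ and $B$, which does not change $t$. Each negative conclusion passes to the full instance. Cross-talk can only grow when rows are added. A matrix that is not recovered stays so when padded with zeros. If the block diagonal target $(S/k)\oplus I$ were attainable, then restricting the softmax to the first block would attain $S/k$.

\subsection{Cross-Talk and the Number of Failures}

\begin{proof}[Proof of Theorem~\ref{thm:fine}]
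{\bf Proof of Part 1.} Fix $\theta>\sqrt{t/\tau_*}$. Then $t/\theta^2<\tau_*$, so $\phi(t/\theta^2)>t/2$. There are at most $(n+1)^s=e^{tm/2+o(m)}$ $k$-patterns. By Theorem~\ref{thm:upper} and a union bound,
\begin{align}\label{eq:allgood}
\Pr[\text{every $k$-pattern is $\theta$-good}]=1-o(1).
\end{align}
By Lemma~\ref{lem:good}, $\max_E\ct(E)\le\theta$ with high probability.

Conversely, take $S$ satisfying Eq.~\eqref{eq:hard}, and let $E$ be its support. Suppose that $X$ has score $1$ on $E$ and scores at most $y$ off $E$. Each row of $E$ has $k$ elements, so $F(X)\le ny$. Thus $n=\langle X,A^\top(S/k)B\rangle\le\mu ny$, which gives $\ct(E)\ge1/\mu$. We can take $\tau$ arbitrarily close to $\tau_*$ and $\mu$ arbitrarily close to $\sqrt{\tau/t}$.

{\bf Proof of Part 2.} Fix $\theta\in(\sqrt t,1)$. By Lemma~\ref{lem:good}, the pattern of a permutation that is not storable is $\theta$-bad. Theorem~\ref{thm:upper} and Markov's inequality give, with high probability,
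\begin{align*}
N_{\rm bad}\le\exp(m(t/2-\phi(t/\theta^2))+o(m)).
\end{align*}
Since $t>1/e$, we can fix $\tau\in(\tau_*,t)$ and $\mu\in(\sqrt{\tau/t},1)$. As $F\le F_{\max}$, Eq.~\eqref{eq:hard} implies the hypothesis of Lemma~\ref{lem:obstruction}. So, with high probability,
\begin{align*}
N_{\rm bad}\ge\exp(m(t/2-\phi(\tau))-o(m)).
\end{align*}
Let $\theta\uparrow1$ and $\tau\uparrow t$, and use Eq.~\eqref{eq:e}.
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:sketch}]
Deleting columns of $A$ and $B$ shrinks the space of score matrices and enlarges the kernel. So it suffices to treat the smallest allowed $d$ in Part 1 and the largest allowed $d$ in Part 2.

{\bf Proof of Part 1.} Here $t=2/(2e+\epsilon)<1/e$, so $\tau_*>t$ by Eq.~\eqref{eq:e}. Hence Eq.~\eqref{eq:allgood} holds for some $\theta<1$. By Parts 2 and 3 of Lemma~\ref{lem:good}, every $k$-sparse target is attainable and every $k$-sparse matrix is recovered.

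{\bf Proof of Part 2.} Here $t=2/(2e-\epsilon)>1/e$, so $\tau_*<t$. Fix $\tau\in(\tau_*,\min\{t,1\})$ and $\mu\in(\sqrt{\tau/t},1)$. By Theorem~\ref{thm:lower}, with high probability some $S\in\mathcal P$ satisfies Eq.~\eqref{eq:hard}. By Lemma~\ref{lem:obstruction}, the $k$-sparse target $S/k$ is neither attainable nor recovered.
\end{proof}

\end{document}
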